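\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\textbf{Regularity of Products of Relaxed Cutters: The Exact Range of Relaxation Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all relaxation parameters for which a product of $m$ relaxed cutters with a common fixed point inherits weak regularity, regularity and linear regularity from its factors. For two operators the condition is $\lambda_1\lambda_2<\lambda_1+\lambda_2$. It replaces the condition $\lambda_1\lambda_2<4$ of Cegielski, Reich and Zalas. For three or more operators the range also contains a critical hypersurface, on which the modulus of linear regularity of the product is quartic, rather than quadratic, in the moduli of the factors. Our moduli are explicit. When the largest parameter is at least two, they are of optimal order, and for two operators they are asymptotically exact. As an application, we obtain weak, norm and linear convergence of a relaxed cyclic method for parameters in the enlarged range.
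\end{abstract}

\section{Introduction}

Let $\mathcal H$ be a real Hilbert space, let $m\geq 2$ and, for $i\in I:=\{1,\ldots,m\}$, let $T_i\colon\mathcal H\to\mathcal H$ be a $\lambda_i$-relaxed cutter, where $\lambda_i>0$; see Section \ref{sec:prelim}. The associated \emph{common fixed point problem} asks for
\begin{equation}\label{int:problem}
  \text{a point in } F:=\bigcap_{i\in I}\Fix T_i,
\end{equation}
where $F$ is assumed to be nonempty. A standard way of computing such a point is to form the product $V:=T_m\cdots T_1$ and to iterate
\begin{equation}\label{int:xk}
  x^{k+1}:=x^k+t_k\big(V(x^k)-x^k\big),\qquad k=0,1,2,\ldots,
\end{equation}
with suitable step sizes $t_k>0$. The analysis of \eqref{int:xk} usually shows first that $\|V(x^k)-x^k\|\to0$. To turn this into weak, norm or linear convergence, one needs $V$ to be weakly regular, regular or linearly regular, respectively; see \cite{CRZ18}. These properties are much easier to verify for the factors than for the product, which leads to the following question.

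\begin{center}
\emph{(Q1) For which $(\lambda_1,\ldots,\lambda_m)$ does $V$ always inherit the (weak/linear) regularity of its factors?}
\end{center}

Here and below, regularity and linear regularity of the factors are accompanied by the corresponding property of the family $\{\Fix T_i\}_{i\in I}$.

Inheritance is known when all the parameters are smaller than two \cite[Corollary 5.6]{CRZ18}; see also \cite{CZ14} and, for H\"older regularity, \cite{CET21}. Cegielski, Reich and Zalas \cite[Theorem 3.2]{CRZ25} proved it for $m=2$ and $\lambda_1\lambda_2<4$, the weak version being due to Cegielski \cite[Theorem 3.8]{Ceg23}. Their proof uses the fact that $V$ is then a $\nu$-relaxed cutter with
\begin{equation}\label{int:nu}
  \nu=\frac{4(\lambda_1+\lambda_2-\lambda_1\lambda_2)}{4-\lambda_1\lambda_2}.
\end{equation}
Let $\lambda_j$ be the largest of the parameters. Applied repeatedly, these results cover the tuples for which
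\begin{equation}\label{int:old}
  \lambda_i<2\ \text{ for } i\neq j\qquad\text{and}\qquad(\lambda_j-2)\sum_{i\neq j}\frac{\lambda_i}{2-\lambda_i}<2;
\end{equation}
compare the composition rules for conically averaged operators in \cite[Theorem 2.7]{BDP22} and \cite[Theorem 4.7]{GM19}.

There is one indication that more is true. Cegielski showed that the identity $\Fix T_2T_1=F$ holds for all relaxed firmly nonexpansive $T_1,T_2$ with a common fixed point if and only if $\lambda_1\lambda_2<\lambda_1+\lambda_2$; see \cite[Theorem 3.6]{Ceg23} and compare \cite[Theorem 3.8]{Ceg23} for relaxed cutters. However, when $4\leq\lambda_1\lambda_2<\lambda_1+\lambda_2$, the number $\nu$ is undefined or negative, and the estimates of \cite{CRZ25} are not available. In fact, the modulus of linear regularity obtained there tends to zero as $\lambda_1\lambda_2\uparrow4$. Thus we also ask:

\begin{center}
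\emph{(Q2) How large a modulus of linear regularity can be guaranteed for $V$?}
\end{center}

We answer (Q1) completely. By Theorems \ref{thm:main} and \ref{thm:range}, each of the three types of regularity is always inherited if and only if
\begin{equation}\label{int:new}
  \lambda_i<2\ \text{ for } i\neq j\qquad\text{and}\qquad(\lambda_j-2)\sum_{i\neq j}\frac{\lambda_i}{2-\lambda_i}\leq\lambda_j,
\end{equation}
where the last inequality has to be strict if $m=2$. For instance, suppose that $\lambda_i=1$ for $i\neq j$. For $m=2$, the restriction $\lambda_j<4$ disappears altogether. For $m=3$, the restriction $\lambda_j<3$ becomes $\lambda_j\leq4$.

Concerning (Q2), suppose that the factors are $\delta_0$-linearly regular and that their fixed point sets are $\kappa$-linearly regular. We give an explicit modulus for $V$. It is of order $(\delta_0/\kappa)^2$ if the last inequality in \eqref{int:new} is strict, and of order $(\delta_0/\kappa)^4$ in the case of equality. For $\lambda_j\geq2$, Theorem \ref{thm:modulus} shows that both orders are optimal, and that the modulus is asymptotically exact as $\delta_0\to0$ if $m=2$ or $\kappa=1$. For $\lambda_j\geq2$ it also exceeds the modulus of \cite{CRZ25} wherever the latter is defined.

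The case of equality in \eqref{int:new} is the delicate one. There the usual device of adding up the inequalities satisfied by the factors no longer controls the lengths of the individual steps. In Lemma \ref{lem:key} we complement it with a second sum of the same inequalities, taken with weights of both signs. The passage from this lemma to Theorem \ref{thm:main} follows the scheme of \cite{CRZ18,CRZ25}.

Section \ref{sec:prelim} contains the definitions and the constants used in the sequel. In Section \ref{sec:main} we prove the regularity theorem and its sharpness. In Section \ref{sec:app} we apply it to method \eqref{int:xk} in the case where $T_1$ is a relaxed metric projection.

\section{Preliminaries}\label{sec:prelim}

We write $B(z,r)$ for the closed ball with center $z$ and radius $r$, $d(x,C)$ for the distance from $x$ to $C$, and $P_C$ for the metric projection onto a nonempty, closed and convex set $C$. The symbol $\rightharpoonup$ stands for weak convergence. The \emph{$\lambda$-relaxation} of an operator $S$ is $S_\lambda:=\Id+\lambda(S-\Id)$.

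\subsection{Relaxed Cutters}

\begin{definition}\rm
An operator $S\colon\mathcal H\to\mathcal H$ which has a fixed point is a \emph{cutter} if $\langle z-S(y),y-S(y)\rangle\leq0$ whenever $y\in\mathcal H$ and $z\in\Fix S$. In this case $S_\lambda$, where $\lambda>0$, is a \emph{$\lambda$-relaxed cutter}.
\end{definition}

Metric projections and subgradient projections are cutters, and the fixed point set of a relaxed cutter is closed and convex; see \cite{Ceg12}. A relaxed cutter need not be continuous.

Expanding the squares, we see that
\begin{equation}\label{eq:identity}
  \|y-z\|^2-\|y+a-z\|^2-\frac{2-\lambda}{\lambda}\|a\|^2=2\Big\langle z-y-\frac a\lambda,\,a\Big\rangle
\end{equation}
for all $y,z,a\in\mathcal H$. Hence an operator $T$ with $\Fix T\neq\emptyset$ is a $\lambda$-relaxed cutter if and only if the two sides of \eqref{eq:identity} are nonnegative for all $y\in\mathcal H$, $z\in\Fix T$ and $a=T(y)-y$. In particular, such an operator is also a $\lambda'$-relaxed cutter for each $\lambda'\geq\lambda$. Moreover,
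\begin{equation}\label{eq:bounds}
  \|T(y)-y\|\leq\lambda\|y-z\|\qquad\text{and}\qquad\|T(y)-z\|\leq\max\{1,\lambda-1\}\|y-z\|.
\end{equation}
The first estimate follows from the right-hand side of \eqref{eq:identity} and the Cauchy--Schwarz inequality. The second one then follows from the left-hand side, because $1+\lambda(\lambda-2)=(\lambda-1)^2$.

\subsection{Admissible Relaxation Parameters}

Given $\lambda_1,\ldots,\lambda_m>0$, we fix an index $j$ with $\lambda_j=\max_{i\in I}\lambda_i$ and put
\[
  J:=I\setminus\{j\},\qquad \rho_i:=\frac{2-\lambda_i}{\lambda_i}>-1,\quad i\in I.
\]
If $\lambda_i<2$ for all $i\in J$, then we define
\begin{equation}\label{eq:constants}
\begin{gathered}
  \rho:=\Big(\sum_{i\in J}\frac1{\rho_i}\Big)^{-1},\qquad\omega_i:=\frac{\rho}{\rho_i},\quad i\in J,\\
  \sigma:=\frac{\rho+\min\{\rho_j,0\}}2,\qquad\tau:=\frac{\rho}{24}\Big(1-\sum_{i\in J}\omega_i^3\Big).
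\end{gathered}
\end{equation}
The numbers $\omega_i$ are positive and add up to one. Therefore $\tau>0$ if and only if $m\geq3$.

\begin{definition}\rm
Suppose that $\lambda_i<2$ for all $i\in J$. The tuple $(\lambda_1,\ldots,\lambda_m)$ is \emph{subcritical} if $\sigma>0$, and \emph{critical} if $\sigma=0$ and $m\geq3$. A tuple of either kind is called \emph{admissible}. No other tuple is admissible.
\end{definition}

Admissibility is a restatement of \eqref{int:new}, with strict inequality if $m=2$. In particular, a pair is admissible if and only if $\lambda_1\lambda_2<\lambda_1+\lambda_2$. To an admissible tuple we assign the exponent $n$ and the function $\Phi\colon[0,\infty)\to[0,\infty)$ given by
\begin{equation}\label{eq:Phi}
\begin{aligned}
  n&:=2,&\quad\Phi(t)&:=\frac{\sigma t^2}{1+\rho t}&&\text{in the subcritical case},\\
  n&:=4,&\quad\Phi(t)&:=\tau\Big(\frac{t}{1+2t}\Big)^4&&\text{in the critical case}.
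\end{aligned}
\end{equation}
On $(0,\infty)$, the function $\Phi$ is positive and increasing, while $\Phi(t)/t^n$ is decreasing.

\subsection{Regular Sets and Regular Operators}

We use the terminology of \cite{BB96,CRZ18,CRZ25}. Let $S\subseteq\mathcal H$ be nonempty.

\begin{definition}\rm
A family $\{C_i\}_{i\in I}$ of closed and convex sets with $C:=\bigcap_{i\in I}C_i\neq\emptyset$ is
\begin{enumerate}
\item[(a)] \emph{regular} over $S$ if $d(x^k,C)\to0$ whenever $x^k\in S$ and $\max_{i}d(x^k,C_i)\to0$;
\item[(b)] \emph{$\kappa$-linearly regular} over $S$, where $\kappa>0$, if $d(x,C)\leq\kappa\max_id(x,C_i)$ for all $x\in S$.
\end{enumerate}
\end{definition}

Unless $S\subseteq C$, the constant in (b) is at least one. We therefore assume throughout that $\kappa\geq1$.

\begin{definition}\rm
An operator $T\colon\mathcal H\to\mathcal H$ with $\Fix T\neq\emptyset$ is
\begin{enumerate}
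\item[(a)] \emph{weakly regular} over $S$ if $y\in\Fix T$ whenever $x^k\in S$, $x^k\rightharpoonup y$ and $\|T(x^k)-x^k\|\to0$;
\item[(b)] \emph{regular} over $S$ if $d(x^k,\Fix T)\to0$ whenever $x^k\in S$ and $\|T(x^k)-x^k\|\to0$;
\item[(c)] \emph{$\delta$-linearly regular} over $S$, with \emph{modulus} $\delta>0$, if $\|T(x)-x\|\geq\delta\,d(x,\Fix T)$ for all $x\in S$.
\end{enumerate}
\end{definition}

When no set $S$ is mentioned, we mean $S=\mathcal H$.

\section{Main Result}\label{sec:main}

For $x\in\mathcal H$, we denote the intermediate points and the steps of the product $V=T_m\cdots T_1$ by
\begin{equation}\label{eq:steps}
  y_0:=x,\qquad y_i:=T_i(y_{i-1}),\qquad a_i:=y_i-y_{i-1},\qquad p_i:=y_{i-1}+\frac{a_i}{\lambda_i},\qquad i\in I.
\end{equation}
We also put
\[
  c:=V(x)-x=\sum_{i\in I}a_i\qquad\text{and}\qquad M(x):=\max\Big\{\|a_j\|,\ \sum_{i\in J}\|a_i\|\Big\}.
\]
The following lemma limits the cancellation which can occur among the steps.

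\begin{lemma}\label{lem:key}
Let $T_i$ be $\lambda_i$-relaxed cutters, $i\in I$, where $(\lambda_1,\ldots,\lambda_m)$ is admissible. Then, for all $z\in F$ and $x\in\mathcal H\setminus\{z\}$, we have
\begin{equation}\label{eq:key}
  \|V(x)-x\|\geq\|x-z\|\ \Phi\left(\frac{M(x)}{\|x-z\|}\right).
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda_j<2$, then we replace $\lambda_j$ by $2$, which affects neither $\Phi$ nor $M(x)$. Thus we may assume that $-1<\rho_j\leq0$ and $2\sigma=\rho+\rho_j$. After a translation and a dilation, we may also assume that $z=0$ and $\|x\|=1$. Write $M:=M(x)$ and $\gamma:=\|c\|$. We have to show that $\gamma\geq\Phi(M)$.

By \eqref{eq:identity},
\begin{equation}\label{eq:ei}
  e_i:=\|y_{i-1}\|^2-\|y_i\|^2-\rho_i\|a_i\|^2=-2\langle p_i,a_i\rangle\geq0,\qquad i\in I.
\end{equation}
Put
\[
  E:=\sum_{i\in J}e_i,\qquad s:=\sum_{i\in J}a_i=c-a_j,\qquad u_i:=\frac{a_i}{\omega_i}-s\quad(i\in J),\qquad N:=\Big(\sum_{i\in J}\omega_i\|u_i\|^2\Big)^{1/2}.
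\]
Then $\|s\|\leq M$ and $\sum_{i\in J}\omega_iu_i=0$. The latter equality gives
\begin{equation}\label{eq:variance}
  \sum_{i\in J}\rho_i\|a_i\|^2=\rho\sum_{i\in J}\omega_i\|s+u_i\|^2=\rho\big(\|s\|^2+N^2\big).
\end{equation}
Adding up \eqref{eq:ei} over $I$ and dropping $e_j$, we obtain
\begin{equation}\label{eq:sum1}
  E+\rho\big(\|s\|^2+N^2\big)+\rho_j\|a_j\|^2\leq\|x\|^2-\|x+c\|^2\leq2\gamma.
\end{equation}
Since $s=c-a_j$, we have
\begin{equation}\label{eq:aj}
  \|a_j\|^2\leq\|s\|^2+2\gamma M.
\end{equation}
By Jensen's inequality, $(\sum_{i\in J}\|a_i\|)^2=(\sum_{i\in J}\omega_i\|s+u_i\|)^2\leq\|s\|^2+N^2$. Together with \eqref{eq:aj}, this yields
\begin{equation}\label{eq:M}
  M^2\leq\|s\|^2+N^2+2\gamma M.
\end{equation}

\medskip\noindent\emph{The subcritical case.}
We insert \eqref{eq:M} and the inequality $\rho_j\|a_j\|^2\geq\rho_jM^2$ into \eqref{eq:sum1}. This gives $2\sigma M^2\leq2\gamma(1+\rho M)$, as required.

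\medskip\noindent\emph{The critical case.}
Now $\rho=-\rho_j\in(0,1)$, so \eqref{eq:sum1} and \eqref{eq:aj} imply that
\begin{equation}\label{eq:EN}
  E+\rho N^2\leq2\gamma(1+M).
\end{equation}
This estimate controls $E$ and $N$, but not $s$. In order to bound $s$, we form a second combination of the numbers $e_i$.

Order the set $J$ cyclically, starting after $j$:
\[
  j+1\prec\cdots\prec m\prec1\prec\cdots\prec j-1.
\]
Divide $[0,1]$ into consecutive intervals of lengths $\omega_i$, taken in this order. The value of the function $t\mapsto\frac12-t$ at the midpoint of the interval corresponding to $i$ is
\[
  g_i:=\frac12\Big(\sum_{k\succ i}\omega_k-\sum_{k\prec i}\omega_k\Big)\in\Big[-\frac12,\frac12\Big].
\]
The integrals of $\frac12-t$ and $(\frac12-t)^2$ over this interval are $\omega_ig_i$ and $\omega_ig_i^2+\omega_i^3/12$, respectively. Hence
\begin{equation}\label{eq:v}
  \sum_{i\in J}\omega_ig_i=0\qquad\text{and}\qquad v:=\sum_{i\in J}\omega_ig_i^2=\frac1{12}\Big(1-\sum_{i\in J}\omega_i^3\Big).
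\end{equation}
In particular, $0<v<\frac1{12}$ and $\tau=\rho v/2$.

Let $i\in J$. Put $\chi_i:=1$ if $i<j$ and $\chi_i:=0$ if $i>j$. Using $1/\lambda_i=(1+\rho_i)/2$, we get
\[
  y_{i-1}=y_j+\sum_{k\prec i}a_k-\chi_ic\qquad\text{and}\qquad\frac{a_i}{\lambda_i}=\frac{a_i}2+\frac\rho2(s+u_i).
\]
Furthermore, $\sum_{k\prec i}a_k+\frac12a_i=\frac12s+\frac12(\sum_{k\prec i}a_k-\sum_{k\succ i}a_k)$. Substituting $a_k=\omega_k(s+u_k)$, we arrive at
\begin{equation}\label{eq:pi}
  p_i=\bar p-g_is+f_i,
\end{equation}
where $\bar p:=y_j+\frac{1+\rho}2s$ does not depend on $i$ and
\[
  f_i:=\frac12\Big(\sum_{k\prec i}\omega_ku_k-\sum_{k\succ i}\omega_ku_k\Big)+\frac\rho2u_i-\chi_ic.
\]
As $\sum_{k\in J}\omega_k\|u_k\|\leq N$, we have $\|f_i\|\leq\frac12N+\frac12\|u_i\|+\gamma$. By Minkowski's inequality,
\begin{equation}\label{eq:fi}
  \Big(\sum_{i\in J}\omega_i\|f_i\|^2\Big)^{1/2}\leq N+\gamma.
\end{equation}
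By \eqref{eq:ei}, only the $j$th step can increase the norm, and it does so by at most $M$. Moreover, $\|p_i\|\leq\|p_i-a_i/\lambda_i\|$, because $\langle p_i,a_i\rangle\leq0$. Therefore
\begin{equation}\label{eq:pibound}
  \|p_i\|\leq\|y_{i-1}\|\leq1+M.
\end{equation}
It follows from \eqref{eq:ei}, \eqref{eq:v} and \eqref{eq:pi} that
\[
  \frac12\sum_{i\in J}g_ie_i=-\sum_{i\in J}\omega_ig_i\langle p_i,s+u_i\rangle
  =v\|s\|^2-\sum_{i\in J}\omega_ig_i\langle f_i,s\rangle-\sum_{i\in J}\omega_ig_i\langle p_i,u_i\rangle.
\]
The left-hand side is at most $E/4$. We estimate the last two sums by means of the Cauchy--Schwarz inequality, \eqref{eq:fi} and \eqref{eq:pibound}. The result is
\begin{equation}\label{eq:s}
  v\|s\|^2\leq\frac E4+\sqrt v\,\big((1+2M)N+\gamma M\big).
\end{equation}

Put $\vartheta:=M/(1+2M)$ and suppose, contrary to our claim, that $\gamma<\frac12\rho v\vartheta^4$. Then $M>0$. By \eqref{eq:EN} and since $\rho<1$,
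\[
  E\leq v\vartheta^4(1+M),\qquad N^2\leq v\vartheta^4(1+M),\qquad\gamma\leq\tfrac12v\vartheta^4.
\]
Inserting these bounds into \eqref{eq:s} and \eqref{eq:M}, and using $v<\frac1{12}$, we get
\begin{align*}
  M^2&\leq\vartheta^2(1+2M)\sqrt{1+M}+\vartheta^4\Big[\Big(\frac14+v\Big)(1+M)+\Big(\frac{\sqrt v}2+v\Big)M\Big]\\
  &\leq\vartheta^2(1+2M)\Big(\sqrt{1+M}+\frac{\vartheta^2}3\Big).
\end{align*}
Since $M^2=\vartheta^2(1+2M)^2$ and $\vartheta^2\leq M/2$, it follows that $1+2M\leq1+\frac M2+\frac M6$. This contradicts $M>0$.
\end{proof}

We can now state the main theorem. For $m=2$, its assumptions on the operators and on the radii are those of \cite[Theorem 3.2]{CRZ25}.

\begin{theorem}[Regularity]\label{thm:main}
Let $T_i\colon\mathcal H\to\mathcal H$ be $\lambda_i$-relaxed cutters, $i\in I$, with $F\neq\emptyset$, and assume that $(\lambda_1,\ldots,\lambda_m)$ is admissible. Let $z\in F$ and $r>0$. Put $r_i:=r$ for $i\leq j$ and $r_i:=\max\{1,\lambda_j-1\}r$ for $i>j$. Then $V=T_m\cdots T_1$ satisfies $\Fix V=F$ and has the following properties:
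\begin{enumerate}
\item[$\mathrm{(i)}$] If each $T_i$ is weakly regular over $B(z,r_i)$, then $V$ is weakly regular over $B(z,r)$.

\item[$\mathrm{(ii)}$] If each $T_i$ is regular over $B(z,r_i)$ and $\{\Fix T_i\}_{i\in I}$ is regular over $B(z,r)$, then $V$ is regular over $B(z,r)$.

\item[$\mathrm{(iii)}$] If each $T_i$ is $\delta_0$-linearly regular over $B(z,r_i)$, where $\delta_0\in(0,1]$, and $\{\Fix T_i\}_{i\in I}$ is $\kappa$-linearly regular over $B(z,r)$, then $V$ is $\delta$-linearly regular over $B(z,r)$ with
\begin{equation}\label{eq:delta}
  \delta:=\Phi(\theta),\qquad\theta:=\frac{\delta_0}{\kappa(1+\delta_0)},
\end{equation}
where $\Phi$ is defined in \eqref{eq:Phi}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L:=\max\{1,\lambda_j-1\}\sum_{i\in I}\lambda_i$. Applying \eqref{eq:bounds} with the common fixed point $P_F(x)$, we get $M(x)\leq L\,d(x,F)$. On $[0,L]$ we have $\Phi(t)\geq\Phi(L)L^{-n}t^n$. Hence Lemma \ref{lem:key}, also applied with $P_F(x)$, gives
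\begin{equation}\label{eq:power}
  M(x)^n\leq\frac{L^n}{\Phi(L)}\,d(x,F)^{n-1}\,\|V(x)-x\|
\end{equation}
for $x\notin F$. For $x\in F$ this inequality is trivial. If $V(x)=x$, then $M(x)=0$, so all the steps vanish and $x\in F$. The inclusion $F\subseteq\Fix V$ is obvious. Thus $\Fix V=F$.

For $x\in B(z,r)$ and $i\in I$, the second estimate in \eqref{eq:bounds} and the definition of $M(x)$ show that
\begin{equation}\label{eq:balls}
  y_{i-1}\in B(z,r_i)\qquad\text{and}\qquad\|y_{i-1}-x\|\leq\sum_{k<i}\|a_k\|\leq2M(x).
\end{equation}
We also have
\begin{equation}\label{eq:dist}
  d(x,\Fix T_i)\leq\sum_{k<i}\|a_k\|+d(y_{i-1},\Fix T_i).
\end{equation}

For parts (i) and (ii), consider a sequence $x^k\in B(z,r)$ with $\|V(x^k)-x^k\|\to0$, and let $y_i^k$ be the corresponding intermediate points. By \eqref{eq:power}, $M(x^k)\to0$. Consequently, for each $i\in I$,
\begin{equation}\label{eq:limits}
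  y_{i-1}^k\in B(z,r_i),\qquad\|y_{i-1}^k-x^k\|\to0,\qquad\|T_i(y_{i-1}^k)-y_{i-1}^k\|\to0.
\end{equation}

(i) If $x^k\rightharpoonup y$, then $y_{i-1}^k\rightharpoonup y$. By \eqref{eq:limits} and the weak regularity of $T_i$, we get $y\in\Fix T_i$ for each $i\in I$. Thus $y\in\Fix V$.

(ii) By \eqref{eq:limits} and the regularity of $T_i$, we have $d(y_{i-1}^k,\Fix T_i)\to0$, and hence $d(x^k,\Fix T_i)\to0$ for each $i\in I$. The regularity of the family gives $d(x^k,F)\to0$.

(iii) Let $x\in B(z,r)\setminus F$. By \eqref{eq:balls}, we have $d(y_{i-1},\Fix T_i)\leq\|a_i\|/\delta_0$. If $i=j$, then the right-hand side of \eqref{eq:dist} is therefore at most $\sum_{k\in J}\|a_k\|+\|a_j\|/\delta_0$. If $i\in J$, then it is at most $\|a_j\|+\sum_{k\in J}\|a_k\|/\delta_0$, because $\delta_0\leq1$. It follows that
\[
  d(x,F)\leq\kappa\max_{i\in I}d(x,\Fix T_i)\leq\kappa\Big(1+\frac1{\delta_0}\Big)M(x)=\frac{M(x)}\theta.
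\]
Since $\Phi$ is increasing, Lemma \ref{lem:key}, applied with $P_F(x)$, yields $\|V(x)-x\|\geq\Phi(\theta)\,d(x,F)$.
\end{proof}

\begin{remark}[Comparison of Moduli]\rm
Let $m=2$ and suppose that $\lambda:=\max\{\lambda_1,\lambda_2\}\geq2$ and $\mu:=\min\{\lambda_1,\lambda_2\}$ satisfy $\lambda\mu<4$. The modulus given in \cite[Theorem 3.2]{CRZ25} is
\[
  \delta':=\frac{\alpha^2\theta_0^2}{(1+\beta\sqrt\nu)^2},\quad\text{where}\quad\theta_0:=\frac{\delta_0}{2\kappa},\quad\beta:=\sqrt{\tfrac1\mu-\tfrac1\nu},\quad\alpha:=\beta-\sqrt{\tfrac1\lambda-\tfrac1\nu},
\]
and $\nu$ is defined by \eqref{int:nu}. According to \cite[Lemma 2.13]{CRZ25}, we have $\nu\geq2$ and $4(\frac1\lambda-\frac1\nu)(\frac1\mu-\frac1\nu)=(1-\frac2\nu)^2$. Hence $\alpha^2=\frac1\lambda+\frac1\mu-1=\sigma$. Moreover, $(1+\beta\sqrt\nu)^2>1+\beta^2\nu=\nu/\mu$, $2/\mu=1+\rho$ and $\theta_0\leq\theta\leq\frac12$. Therefore
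\[
  \delta'<\frac2\nu\cdot\frac{\sigma\theta_0^2}{1+\rho}\leq\frac2\nu\,\Phi(\theta).
\]
Thus \eqref{eq:delta} is larger than $\delta'$ by a factor exceeding $\nu/2\geq1$. This factor tends to infinity as $(\lambda,\mu)$ approaches any point of the curve $\lambda\mu=4$ other than $(2,2)$. When all the parameters are smaller than two, we do not claim that \eqref{eq:delta} improves on the moduli of \cite{CRZ18,CRZ25}.
\end{remark}

\begin{remark}[H\"older Regularity]\rm
The same argument applies to H\"older regularity, which was treated in \cite{CET21} for parameters below two. In the setting of Theorem \ref{thm:main}, let $q_1,q_2\geq1$. Assume that $\|T_i(x)-x\|\geq\delta_0\,d(x,\Fix T_i)^{q_1}$ on $B(z,r_i)$ and that $d(x,F)^{q_2}\leq\kappa\max_id(x,\Fix T_i)$ on $B(z,r)$. For $x\in B(z,r)$, \eqref{eq:balls} and \eqref{eq:dist} give
\[
  d(x,F)^{q_2}\leq\kappa\big(2M(x)+(M(x)/\delta_0)^{1/q_1}\big).
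\]
Since $M(x)\leq Lr$, the right-hand side is at most a constant multiple of $M(x)^{1/q_1}$. By \eqref{eq:power}, there is $\delta>0$ such that $\|V(x)-x\|\geq\delta\,d(x,F)^{1+n(q_1q_2-1)}$ on $B(z,r)$.
\end{remark}

\begin{corollary}[Regularity for Projections]\label{cor:proj}
Let $C_i\subseteq\mathcal H$, $i\in I$, be closed and convex sets with a common point $z$, let $r>0$ and let $(\lambda_1,\ldots,\lambda_m)$ be admissible. Then $V:=(P_{C_m})_{\lambda_m}\cdots(P_{C_1})_{\lambda_1}$ is weakly regular over $B(z,r)$ and $\Fix V=\bigcap_{i\in I}C_i$. If $\{C_i\}_{i\in I}$ is regular over $B(z,r)$, then so is $V$. If $\{C_i\}_{i\in I}$ is $\kappa$-linearly regular over $B(z,r)$, then $V$ is linearly regular over $B(z,r)$ with the modulus \eqref{eq:delta}, where $\delta_0:=\min\{1,\lambda_1,\ldots,\lambda_m\}$.
\end{corollary}

\begin{proof}
We have $\|(P_{C_i})_{\lambda_i}(x)-x\|=\lambda_id(x,C_i)$, and $d(\cdot,C_i)$ is weakly lower semicontinuous. Hence each factor is weakly regular and $\delta_0$-linearly regular, and Theorem \ref{thm:main} applies.
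\end{proof}

\subsection{Sharpness}

Our examples live in $\mathbb R^2$, which we identify with $\mathbb C$. They are built from multiplications by complex numbers. The use of such maps as test operators is familiar from the theory of scaled relative graphs \cite{HRY19,RHY19}.

For $w\in\mathbb C\setminus\{1\}$, put $\zeta(w):=(1+w)/(1-w)$. The map $\zeta$ is a bijection onto $\mathbb C\setminus\{-1\}$, and
\begin{equation}\label{eq:zeta}
  \re\zeta(w)=\frac{1-|w|^2}{|1-w|^2},\qquad w-1=-\frac2{\zeta(w)+1}.
\end{equation}
By \eqref{eq:identity}, the map $x\mapsto wx$ is a $\lambda_i$-relaxed cutter if and only if $\re\zeta(w)\geq\rho_i$. To numbers $w_1,\ldots,w_m$ we assign the points $y_0:=1$ and $y_i:=w_iy_{i-1}$, and we define $a_i$ and $p_i$ as in \eqref{eq:steps}. If $w_i\neq1$, then \eqref{eq:identity} reads
\begin{equation}\label{eq:planar}
  -2\langle p_i,a_i\rangle=|a_i|^2\big(\re\zeta(w_i)-\rho_i\big).
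\end{equation}
The constants implicit in the symbol $O$ below depend only on $\lambda_1,\ldots,\lambda_m$.

\begin{lemma}\label{lem:planar}
Suppose that $\lambda_i<2$ for all $i\in J$. For $\varepsilon>0$ and $i\in J$, define $w_i$ by $\zeta(w_i)=\rho_i+2\ii/(\omega_i\varepsilon)$, and put $w:=\prod_{i\in J}w_i$. For small $\varepsilon$ we have $w\notin\{0,1\}$ and
\begin{equation}\label{eq:expansion}
  \re\zeta(w)=\rho+2\tau\varepsilon^2+O(\varepsilon^3),\qquad\im\zeta(w)=\frac2\varepsilon+O(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
Put $h:=(\rho+2\ii/\varepsilon)^{-1}=O(\varepsilon)$. Then $\zeta(w_i)=1/(\omega_ih)$, so that
\[
  w_i=\frac{1-\omega_ih}{1+\omega_ih}=\exp\big(-2\operatorname{artanh}(\omega_ih)\big).
\]
Hence $w=e^{-2\xi}$, where $\xi=h+\frac{h^3}3\sum_{i\in J}\omega_i^3+O(|h|^5)$ is small and nonzero. Consequently,
\[
  \zeta(w)=\coth\xi=\frac1\xi+\frac\xi3+O(|\xi|^3)=\frac1h+\frac h3\Big(1-\sum_{i\in J}\omega_i^3\Big)+O(\varepsilon^3)=\rho+\frac{2\ii}\varepsilon+\frac{8\tau}\rho h+O(\varepsilon^3).
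\]
It remains to note that $\re h=\rho\varepsilon^2/4+O(\varepsilon^4)$.
\end{proof}

We first show that every assertion of Theorem \ref{thm:main} fails outside the admissible range. For $m=2$, the failure of the identity $\Fix V=F$ was established in \cite[Theorem 3.6(v)]{Ceg23}.

\begin{theorem}[Sharpness of the Range]\label{thm:range}
Suppose that $(\lambda_1,\ldots,\lambda_m)\in(0,\infty)^m$ is not admissible and let $\mathcal H=\mathbb R^2$.
\begin{enumerate}
\item[$\mathrm{(i)}$] There are closed and convex sets $C_i\ni0$ such that $(P_{C_m})_{\lambda_m}\cdots(P_{C_1})_{\lambda_1}$ has a fixed point outside $\bigcap_{i\in I}C_i$.

\item[$\mathrm{(ii)}$] There are weakly regular and linearly regular $\lambda_i$-relaxed cutters $T_i$ such that $\{\Fix T_i\}_{i\in I}$ is $1$-linearly regular and $\Fix V=F=\{0\}$, while for every $r>0$ the product $V$ is neither weakly regular, nor regular, nor linearly regular over $B(0,r)$.
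\end{enumerate}
\end{theorem}

\begin{proof}
We claim that there are $w_1,\ldots,w_m\in\mathbb C$, not all equal to $1$, such that
\begin{equation}\label{eq:cycle}
  w_1\cdots w_m=1\qquad\text{and}\qquad\re\zeta(w_i)\geq\rho_i\ \text{ whenever } w_i\neq1.
\end{equation}
There are three cases. If $\lambda_i\geq2$ for some $i\in J$, then we take $w_i=w_j=-1$ and let the remaining numbers be equal to $1$. If $m=2$ and $\sigma=0$, then $(1-\lambda_1)(1-\lambda_2)=1$ and we take $w_i=1-\lambda_i$, for which $\zeta(w_i)=\rho_i$. Finally, if $\sigma<0$, then we take $w_i$, $i\in J$, from Lemma \ref{lem:planar} and put $w_j:=1/w$. As $\varepsilon\to0$, we have $\re\zeta(w_j)=-\re\zeta(w)\to-\rho>\rho_j$, so \eqref{eq:cycle} holds for small $\varepsilon$. This proves the claim. Let $l$ be the first index with $w_l\neq1$.

(i) Put $C_i:=\{u:\langle u-p_i,a_i\rangle\geq0\}$. This set is a half-plane, or the whole plane if $w_i=1$. By \eqref{eq:planar}, it contains $0$. Moreover, $P_{C_i}(y_{i-1})=p_i$, so $(P_{C_i})_{\lambda_i}(y_{i-1})=y_i$. Hence $y_0=y_m=1$ is a fixed point of the product. However, $1=y_{l-1}\notin C_l$.

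(ii) Put $\psi(x):=\frac12+\frac{\arg x}{4\pi}\in[\frac12,1)$, where $\arg x\in[0,2\pi)$ and $\arg0:=0$. Define
\[
  T_l(x):=x+\psi(x)(w_l-1)x\qquad\text{and}\qquad T_i(x):=w_ix,\quad i\neq l.
\]
The right-hand side of \eqref{eq:identity} stays nonnegative when $a$ is multiplied by a number from $[0,1]$. Hence each $T_i$ is a $\lambda_i$-relaxed cutter. Either $T_i=\Id$, or else $\Fix T_i=\{0\}$ and $|T_i(x)-x|\geq\frac12|w_i-1||x|$ for all $x$. This gives the asserted properties of the factors and of their fixed point sets. By the choice of $l$ and by \eqref{eq:cycle},
\[
  V(x)-x=\frac{T_l(x)}{w_l}-x=\big(1-\psi(x)\big)\frac{1-w_l}{w_l}\,x.
\]
Thus $\Fix V=\{0\}$. For $x^k:=re^{-\ii/k}$, $k\geq1$, we have $\psi(x^k)\to1$. Therefore $|V(x^k)-x^k|\to0$, although $x^k\to r\notin\Fix V$ and $d(x^k,\Fix V)=r$.
\end{proof}

We turn to question (Q2). For a fixed admissible tuple, let $\Delta(\delta_0,\kappa)$ be the largest number which can replace $\delta$ in Theorem \ref{thm:main}(iii). In other words, it is the infimum of $\|V(x)-x\|/d(x,F)$ over all spaces, operators and balls satisfying the assumptions of that statement, and over all $x\in B(z,r)\setminus F$. We have shown that $\Delta(\delta_0,\kappa)\geq\Phi(\theta)$.

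\begin{theorem}[Sharpness of the Modulus]\label{thm:modulus}
Let $(\lambda_1,\ldots,\lambda_m)$ be admissible with $\lambda_j\geq2$. Put $\omega:=\min_{i\in J}\omega_i$ and let $\theta=\theta(\delta_0,\kappa)$ be given by \eqref{eq:delta}. Then
\begin{equation}\label{eq:sharp}
  \limsup_{\delta_0\to0}\ \sup_{\kappa\geq1}\frac{\Delta(\delta_0,\kappa)}{\Phi(\theta(\delta_0,\kappa))}\leq\frac1{\omega^n}
  \qquad\text{and}\qquad
  \lim_{\delta_0\to0}\frac{\Delta(\delta_0,1)}{\Phi(\theta(\delta_0,1))}=1.
\end{equation}
In particular, if $m=2$, then $\Delta(\delta_0,\kappa)/\Phi(\theta)\to1$ as $\delta_0\to0$, uniformly in $\kappa\geq1$.
\end{theorem}

\begin{proof}
Let $w_i$, $i\in J$, and $w$ be as in Lemma \ref{lem:planar}. Define $w_j$ by $\zeta(w_j):=\rho_j-\ii\im\zeta(w)$. By \eqref{eq:planar}, we have $\langle p_i,a_i\rangle=0$ for all $i\in I$. By \eqref{eq:expansion}, $\zeta(w)+\zeta(w_j)=2\sigma+2\tau\varepsilon^2+O(\varepsilon^3)$, while both $|\zeta(w)+1|$ and $|\zeta(w_j)+1|$ equal $2/\varepsilon+O(1)$. Hence, in the subcritical as well as in the critical case,
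\begin{equation}\label{eq:gap}
  |y_m-1|=|ww_j-1|=\frac{2\,|\zeta(w)+\zeta(w_j)|}{|\zeta(w)+1|\,|\zeta(w_j)+1|}=\big(1+O(\varepsilon)\big)\Phi(\varepsilon).
\end{equation}
By \eqref{eq:zeta}, there is a constant $K>0$ such that for all small $\varepsilon$,
\begin{equation}\label{eq:directions}
  |y_i-1|\leq K\varepsilon\quad(i\in I),\qquad|a_i-\ii\omega_i\varepsilon|\leq K\omega_i\varepsilon^2\quad(i\in J),\qquad|a_j+\ii\varepsilon|\leq K\varepsilon^2.
\end{equation}
Fix $\eta>1$ and assume that $\delta_0\leq\min\{1,\lambda_1,\ldots,\lambda_m\}$.

Let $\kappa\geq1$ and choose $\varphi\in(0,\frac\pi2]$ with $\sin\varphi=1/\kappa$. Consider the rays $C_i:=[0,\infty)e^{\ii\varphi}$, $i\in J$, and $C_j:=[0,\infty)e^{-\ii\varphi}$. Their intersection is $\{0\}$. Each nonzero vector makes an angle of at least $\varphi$ with one of them, so $\{C_i\}_{i\in I}$ is $\kappa$-linearly regular. Put $\varepsilon:=\eta\delta_0/(\omega\kappa)$. For all $\delta_0$ below a threshold independent of $\kappa$, the estimates \eqref{eq:directions} hold and
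\begin{equation}\label{eq:small}
  K\kappa\varepsilon<1,\qquad\eta(1-K\varepsilon)\geq1+K\kappa\varepsilon.
\end{equation}
Define $T_i(y_{i-1}):=y_i$ and $T_i(x):=(P_{C_i})_{\lambda_i}(x)$ for $x\neq y_{i-1}$.

We check that these operators satisfy the assumptions of Theorem \ref{thm:main}(iii); only the point $y_{i-1}$ requires attention. Since $d(1,C_i)=1/\kappa>K\varepsilon$, we have $y_{i-1}\notin C_i$. As $a_i\neq0$, it follows that $\Fix T_i=C_i$. By \eqref{eq:directions},
\[
  \langle e^{\ii\varphi},a_i\rangle\geq\omega_i\varepsilon\Big(\frac1\kappa-K\varepsilon\Big)>0\quad(i\in J),\qquad
  \langle e^{-\ii\varphi},a_j\rangle\geq\varepsilon\Big(\frac1\kappa-K\varepsilon\Big)>0.
\]
Thus $\langle u-p_i,a_i\rangle=\langle u,a_i\rangle\geq0$ for all $u\in C_i$, and $T_i$ is a $\lambda_i$-relaxed cutter. It is $\delta_0$-linearly regular because, by \eqref{eq:directions} and \eqref{eq:small},
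\[
  |a_i|\geq\omega\varepsilon(1-K\varepsilon)\geq\delta_0\Big(\frac1\kappa+K\varepsilon\Big)\geq\delta_0\,d(y_{i-1},C_i).
\]
We have $V(1)=y_m$ and $d(1,F)=1$. Since $\varepsilon\geq\theta$ and $\Phi(t)/t^n$ is decreasing, \eqref{eq:gap} gives
\begin{equation}\label{eq:upper}
  \Delta(\delta_0,\kappa)\leq\big(1+O(\varepsilon)\big)\Phi(\varepsilon)\leq\big(1+O(\varepsilon)\big)\Big(\frac\varepsilon\theta\Big)^n\Phi(\theta).
\end{equation}
Here $\varepsilon/\theta=\eta(1+\delta_0)/\omega$. Letting $\delta_0\to0$ and then $\eta\to1$, we obtain the first assertion in \eqref{eq:sharp}.

For $\kappa=1$, we take $\varepsilon:=\eta\delta_0$ and use different operators. Let $T_j(x):=w_jx$ and, for $i\in J$, let $T_i$ be the $\lambda_i$-relaxed projection onto the line $\{a_i\}^\perp$. Since $\langle p_i,a_i\rangle=0$, the projection of $y_{i-1}$ onto this line is $p_i$. Hence again $T_i(y_{i-1})=y_i$. As $\Fix T_j=F=\{0\}$, the family of the fixed point sets is $1$-linearly regular. For small $\delta_0$ we have $|w_j-1|=\varepsilon+O(\varepsilon^2)\geq\delta_0$, so all the factors are $\delta_0$-linearly regular. Thus \eqref{eq:upper} holds with $\varepsilon/\theta=\eta(1+\delta_0)$, and the second assertion in \eqref{eq:sharp} follows. Finally, if $m=2$, then $\omega=1$.
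\end{proof}

For $m\geq3$ and $\kappa>1$, Theorem \ref{thm:modulus} determines the best modulus only up to a factor which depends on the relaxation parameters. We do not know the exact asymptotic constant in this case.

\section{An Application}\label{sec:app}

The convergence theorem \cite[Theorem 4.1]{CRZ25} is based on the fact that $V_{1/\nu}$ is a cutter, and thus on Fej\'er monotonicity. Outside the range \eqref{int:old}, this argument is not available. If $T_1$ is a relaxed metric projection, then it can be replaced by the monotonicity of a corrected squared distance.

We borrow the idea of a correction which exploits the variational structure of the first operator from Nilsson, \AA kerman and Giselsson \cite{NAG25}; see also \cite{San26}. These papers study Douglas--Rachford splitting with two different step sizes. In our notation, this corresponds to two relaxed resolvents with $\lambda_1\lambda_2=\lambda_1+\lambda_2$. In the theorem below, the remaining factors are arbitrary relaxed cutters, and Theorem \ref{thm:main} ensures that the iterates themselves approach $F$.

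\begin{theorem}[Convergence]\label{thm:conv}
Let $T_i$ be $\lambda_i$-relaxed cutters, $i\in I$, with $F\neq\emptyset$, where $T_1=(P_A)_{\lambda_1}$ for a closed and convex set $A\subseteq\mathcal H$. Assume that $(\lambda_1,\ldots,\lambda_m)$ is admissible and that $m=2$ or $j=1$. Put $\mu:=\lambda_2$ if $m=2$, and $\mu:=2/(1+\rho)$ otherwise. Let
\[
  b:=\frac{\lambda_1(2-\mu)}\mu,\qquad b_-:=\min\{1,1+b\},\qquad b_+:=\max\{1,1+b\}.
\]
Then $b_->0$. Let $x^0\in\mathcal H\setminus F$ and
\begin{equation}\label{eq:method}
  x^{k+1}:=x^k+\frac{\alpha_k}{\mu b_+}\big(V(x^k)-x^k\big),\qquad k=0,1,2,\ldots,
\end{equation}
where $\alpha_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1]$. Let $z\in F$, $Q:=\sqrt{b_+/b_-}$ and $r:=Q\|x^0-z\|$.
\begin{enumerate}
\item[$\mathrm{(i)}$] Under the assumptions of Theorem \ref{thm:main}$\mathrm{(i)}$, we have $x^k\rightharpoonup x^*$ for some $x^*\in F$.

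\item[$\mathrm{(ii)}$] Under the assumptions of Theorem \ref{thm:main}$\mathrm{(ii)}$, we have $\|x^k-x^*\|\to0$ for some $x^*\in F$.

\item[$\mathrm{(iii)}$] Under the assumptions of Theorem \ref{thm:main}$\mathrm{(iii)}$, there is $x^*\in F$ such that
\[
  \|x^k-x^*\|\leq Q(1+Q)\,q^k\,d(x^0,F),\qquad q:=\sqrt{1-\Big(\frac{\varepsilon\delta}{\mu b_+}\Big)^2},
\]
for all $k\geq0$, where $\delta$ is given by \eqref{eq:delta}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar\rho:=(2-\mu)/\mu$, so that $\bar\rho=\rho_2$ if $m=2$ and $\bar\rho=\rho$ otherwise. Admissibility gives $\rho_1+\bar\rho\geq0$. Since $\lambda_1(1+\rho_1)=2$ and $b=\lambda_1\bar\rho$, we get
\[
  1+b=\frac{\lambda_1}2\big((1+\bar\rho)+(\rho_1+\bar\rho)\big)>0.
\]
For $u\in F$, define $W_u(x):=\|x-u\|^2+b\,d(x,A)^2$. As $F\subseteq A$,
\begin{equation}\label{eq:equiv}
  b_-\|x-u\|^2\leq W_u(x)\leq b_+\|x-u\|^2.
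\end{equation}

Let $x\in\mathcal H$ and use the notation \eqref{eq:steps}. We have $\sum_{i\geq2}\rho_i\|a_i\|^2\geq\bar\rho\|c-a_1\|^2$. Indeed, this is an equality if $m=2$, and it follows from \eqref{eq:variance} otherwise. Adding up the inequalities provided by \eqref{eq:identity}, we obtain
\begin{align*}
  2\langle u-x,c\rangle&=\|c\|^2+\|x-u\|^2-\|x+c-u\|^2\\
  &\geq\|c\|^2+\rho_1\|a_1\|^2+\bar\rho\|c-a_1\|^2\geq\frac2\mu\|c\|^2-2\bar\rho\langle a_1,c\rangle.
\end{align*}
Hence, for $t>0$,
\begin{equation}\label{eq:descent1}
  \|x+tc-u\|^2\leq\|x-u\|^2-\frac{2t}\mu\|c\|^2+2t\bar\rho\langle a_1,c\rangle+t^2\|c\|^2.
\end{equation}
The function $d(\cdot,A)^2$ is convex, and its gradient $2(\Id-P_A)$ is $2$-Lipschitz; see \cite{BC17}. At $x$, this gradient equals $-2a_1/\lambda_1$. Therefore
\begin{equation}\label{eq:descent2}
  0\leq d(x+tc,A)^2-d(x,A)^2+\frac{2t}{\lambda_1}\langle a_1,c\rangle\leq t^2\|c\|^2.
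\end{equation}
Multiplied by $b$, the middle expression in \eqref{eq:descent2} is at most $\max\{b,0\}t^2\|c\|^2$. When we add this estimate to \eqref{eq:descent1}, the inner products cancel and we get
\[
  W_u(x+tc)\leq W_u(x)-t\Big(\frac2\mu-tb_+\Big)\|c\|^2.
\]
For $x=x^k$ and $t=\alpha_k/(\mu b_+)$, this gives
\begin{equation}\label{eq:descent}
  W_u(x^{k+1})\leq W_u(x^k)-\frac{\varepsilon^2}{\mu^2b_+}\|V(x^k)-x^k\|^2,\qquad u\in F.
\end{equation}
In view of \eqref{eq:equiv}, the sequence $\{W_u(x^k)\}_{k=0}^\infty$ converges, $\|V(x^k)-x^k\|\to0$ and $\|x^l-u\|\leq Q\|x^k-u\|$ for $l\geq k$. Taking $u=z$, we see that all the iterates belong to $B(z,r)$. Taking $u=P_F(x^k)$, we see that
\begin{equation}\label{eq:cauchy}
  \|x^l-x^k\|\leq(1+Q)\,d(x^k,F),\qquad l\geq k.
\end{equation}

(i) By Theorem \ref{thm:main}(i), every weak cluster point of the bounded sequence $\{x^k\}_{k=0}^\infty$ belongs to $F$. Let $u$ and $u'$ be two such points. The numbers
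\[
  W_u(x^k)-W_{u'}(x^k)=2\langle x^k,u'-u\rangle+\|u\|^2-\|u'\|^2
\]
converge. Hence $\langle u,u'-u\rangle=\langle u',u'-u\rangle$, that is, $u=u'$.

(ii) By Theorem \ref{thm:main}(ii), $d(x^k,F)\to0$. By \eqref{eq:cauchy}, the iterates form a Cauchy sequence, and their limit belongs to the closed set $F$.

(iii) Put $D_k:=\min_{u\in F}W_u(x^k)=d(x^k,F)^2+b\,d(x^k,A)^2$. By \eqref{eq:equiv},
\[
  b_-\,d(x^k,F)^2\leq D_k\leq b_+\,d(x^k,F)^2.
\]
Theorem \ref{thm:main}(iii) and \eqref{eq:descent} now yield $D_{k+1}\leq\big(1-(\frac{\varepsilon\delta}{\mu b_+})^2\big)D_k$. Since $D_0>0$ and $D_1\geq0$, the number $q$ is well defined. It follows that $d(x^k,F)\leq Qq^kd(x^0,F)$. We conclude by using (ii) and letting $l\to\infty$ in \eqref{eq:cauchy}.
\end{proof}

For example, if $U$ is a weakly regular cutter and $A\cap\Fix U\neq\emptyset$, then the method
\[
  x^{k+1}:=x^k+\frac{\alpha_k}{1+\lambda}\big(U(P_A)_\lambda(x^k)-x^k\big)
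\]
converges weakly to a point of $A\cap\Fix U$ for every $\lambda>0$. The results of \cite{Ceg23,CRZ25} for this product require $\lambda<4$.

\subsection{A Planar Example}

The threshold in \eqref{int:new} and the quartic order are both visible for three lines. Let $\varphi\in(0,\frac\pi4)$ and let $C_1$, $C_2$ and $C_3$ be the lines in $\mathbb R^2$ spanned by $(1,0)$, $(\cos\varphi,-\sin\varphi)$ and $x:=(\cos\varphi,\sin\varphi)$, respectively. They meet only at the origin and form a $\kappa$-linearly regular family with $\kappa=1/\sin\varphi$. Consider $V:=P_{C_3}P_{C_2}(P_{C_1})_\lambda$. Since $(P_{C_1})_\lambda(x)=(\cos\varphi,(1-\lambda)\sin\varphi)$, we have
\[
  V(x)=\big(1+(\lambda-2)\sin^2\varphi\big)\cos(2\varphi)\,x=\Big(1-\frac{4-\lambda}{\kappa^2}-\frac{2(\lambda-2)}{\kappa^4}\Big)x.
\]
\begin{itemize}
\item If $\lambda<4$, then the tuple $(\lambda,1,1)$ is subcritical, and $\|V(x)-x\|$ is of order $\kappa^{-2}$ as $\kappa\to\infty$.

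\item If $\lambda=4$, then the tuple is critical, with $\rho=\frac12$ and $\tau=\frac1{64}$. Corollary \ref{cor:proj} gives the modulus $\frac1{64}(2\kappa+2)^{-4}$, while $\|V(x)-x\|=4\kappa^{-4}$. Method \eqref{eq:method} has the step sizes $\alpha_k/4$ and converges linearly to the origin.

\item If $\lambda>4$, then the tuple is not admissible. For $\sin^2\varphi=\frac{\lambda-4}{2(\lambda-2)}$, the point $x$ is a fixed point of $V$ which does not solve problem \eqref{int:problem}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BDP22} S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, \emph{J. Global Optim.} \textbf{82} (2022), 351--373; arXiv:1910.14185.

\bibitem{BB96} H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} \textbf{38} (1996), 367--426.

\bibitem{BC17} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

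\bibitem{Ceg12} A. Cegielski, \emph{Iterative Methods for Fixed Point Problems in Hilbert Spaces}, Lecture Notes in Mathematics 2057, Springer, 2012.

\bibitem{Ceg23} A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).

\bibitem{CRZ18} A. Cegielski, S. Reich and R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, \emph{SIAM J. Optim.} \textbf{28} (2018), 1508--1532.

\bibitem{CRZ25} A. Cegielski, S. Reich and R. Zalas, Regularity of the product of two relaxed cutters with relaxation parameters beyond two, arXiv:2502.06642 (2025).

\bibitem{CZ14} A. Cegielski and R. Zalas, Properties of a class of approximately shrinking operators and their applications, \emph{Fixed Point Theory} \textbf{15} (2014), 399--426.

\bibitem{CET21} E. R. Csetnek, A. Eberhard and M. K. Tam, Convergence rates for boundedly regular systems, \emph{Adv. Comput. Math.} \textbf{47} (2021); arXiv:2004.00818.

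\bibitem{GM19} P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165 (2019).

\bibitem{HRY19} X. Huang, E. K. Ryu and W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593 (2019).

\bibitem{NAG25} M. Nilsson, A. \AA kerman and P. Giselsson, Extending Douglas--Rachford splitting for convex optimization, arXiv:2511.19637 (2025).

\bibitem{RHY19} E. K. Ryu, R. Hannah and W. Yin, Scaled relative graph: nonexpansive operators via 2D Euclidean geometry, arXiv:1902.09788 (2019).

\bibitem{San26} M. Santamaria, Sharp convergence of extended Douglas--Rachford splitting with variable relaxation, arXiv:2611.29137 (2026).

\end{thebibliography}

\end{document}
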